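# Demographic Parity in Influence Maximization: Tight Bicriteria Bounds and Algorithms for Linear Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demographic parity requires a seeding strategy to reach the same expected fraction of every community. Becker, D'Angelo and Ghobadi proved that influence maximization under this constraint is inapproximable for deterministic seeding. For independent random seeding they stated an algorithm that loses a factor $1-1/e$ in both spread and fairness. We show that this statement is false unless P = NP, and we determine what holds in its place. In the Independent Cascade model no constant pair of factors is achievable, even with correlated seeds. In terms of the common coverage $\gamma$ of an optimal solution, we find the exact trade-off: for independent seeding the optimal pair is $(1-1/e,\ \gamma(1-1/e))$. In the Linear Threshold model constant factors are possible. We give a $(1-1/e-\varepsilon,\ \varepsilon^2/20)$-approximation on all networks, based on a maximal inequality for self-avoiding walks, and a $1/2$-approximation with exact parity on acyclic networks.

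## 1 Introduction

A campaign that spreads through a social network rarely reaches all parts of it equally. Influence maximization [KKT15] selects $k$ seeds so as to inform as many nodes as possible, and this objective may leave whole communities out. Most remedies raise the coverage of the worst-off community. Becker, D'Angelo and Ghobadi [BDG23] ask for more: all communities must have the *same* expected coverage. An $(\alpha,\beta)$-approximation obtains an $\alpha$-fraction of the best spread under this constraint, and keeps any two coverages within a factor $\beta$.

For a single seed set, they rule out every constant pair $(\alpha,\beta)$. For seeds drawn independently, their Theorem 5.1 states a $(1-1/e,1-1/e)$-approximation. For arbitrary distributions over seed sets, they prove NP-hardness and give heuristics. Parity, however, bounds coverage from above, while the usual tools of influence maximization only bound it from below. Can randomization really supply the upper bounds, and at what price?

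### 1.1 Our contribution

The answer depends on the diffusion model.

**Independent Cascade.** In Section 4 we prove that, for every constant $\beta>0$, it is NP-hard to approximate either randomized problem within $n^{-1+\xi}$, for any $\xi>0$. This extends the inapproximability theorem of [BDG23] from seed sets to all distributions. It also shows that their Theorem 5.1 fails unless P = NP. Section 3 locates the gap in its proof.

We then determine the achievable guarantees. Suppose that an optimal solution covers each community to a level of at least $\gamma\in(0,1)$. Up to arbitrarily small errors, the best possible guarantees are as follows.

- For independent seeding, the pair $\big(1-1/e,\ \gamma(1-1/e)\big)$.
- For arbitrary distributions, the curve $\big(t(1-e^{-1/t}),\ \gamma(1-e^{-1/t})\big)$ with $t\in(0,1]$.

If instead coverages may differ by an additive $\varepsilon$, the optimal ratio for arbitrary distributions is $\varepsilon(1-e^{-1/\varepsilon})$, and independent seeding admits no constant ratio. The matching algorithms (Section 5.2) are simple, so the substance of these results lies in the lower bounds.

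**Linear Threshold.** Here the dependence on $\gamma$ disappears. In Section 5.3 we give a $(1/8,1/8)$-approximation and a $(1-1/e-\varepsilon,\ \varepsilon^2/20)$-approximation for all networks and all community structures. The key step thins any seed set to a random subset that retains most of its coverage but rarely reaches a node many times over. On acyclic networks (Section 5.4) we obtain the pair stated in [BDG23], up to $\varepsilon$, as well as ratio $1/2$ with *exact* parity. All these algorithms seed independently, yet compete with the best correlated distribution.

### 1.2 Related Work

Fish et al. [FBB+19] and Tsang et al. [TWR+19] study the maximin criterion for individuals and for groups. Becker et al. [BDGG22] introduce randomized seeding for this criterion and obtain ratio $1-1/e$. We use their linear relaxation and their sampling argument. Tang and Yuan [TY23] obtain a $(1-1/e,1-1/e)$-guarantee for lower quotas on monotone submodular group utilities. Their oracle-based framework also addresses upper quotas and pairwise gaps. Farnadi et al. [FBG20] treat parity by mixed integer programming, and Fang et al. [FSR+26] study it for influence blocking. We know of no earlier correction or improvement of the bounds in [BDG23].

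Our reduction borrows the encoding of labels by undesirable elements from the hardness of Red-Blue Set Cover and related problems [CDKM00, DS04]. It combines this with the coverage gap of Feige [Fei98, FLT04]. The description of the Linear Threshold model by reverse walks is standard [KKT15, STY20]. Chen, Yuan and Zhang [CYZ10] observed that activation probabilities obey a linear recursion on acyclic networks, and Demaine et al. [DHM+14] exploit linearity on such networks for partial incentives. Our Lemmas 5.3 and 5.4 are modeled on Doob's maximal inequality and on equilibrium measures of Markov chains. Those tools do not apply directly, because the reverse walk remembers its past.

## 2 Preliminaries

**Information Diffusion.** Let $G=(V,E)$ be a directed graph with $n$ nodes and rational edge weights $w_{uv}\in[0,1]$. In the *Triggering model*, each node independently picks a random subset of its in-neighbors, and the corresponding edges become *live*. We assume that these subsets can be sampled efficiently. In the *Independent Cascade* (IC) model, $v$ picks each in-neighbor $u$ independently with probability $w_{uv}$. In the *Linear Threshold* (LT) model, $\sum_u w_{uv}\le1$, and $v$ picks at most one in-neighbor, namely $u$ with probability $w_{uv}$.

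Let $R_v$ be the random set of nodes with a live path to $v$, including $v$. For a seed set $S$ put
$$\sigma_v(S)=\Pr[R_v\cap S\ne\emptyset],\qquad \sigma(S)=\sum_{v\in V}\sigma_v(S).$$
For any quantity indexed by nodes, a subscript $C\subseteq V$ denotes its average over $C$. Thus $\sigma_C(S)$ is the *coverage* of $C$. Set functions extend to distributions by taking expectations. We identify $x\in[0,1]^V$ with the product distribution that selects each node $i$ with probability $x_i$, and we write $x(A)=\sum_{i\in A}x_i$.

**Approximation Algorithms.** Given a family $\mathcal C$ of non-empty communities, a distribution $p$ is *$\beta$-feasible* if $\sigma_C(p)\ge\beta\sigma_{C'}(p)$ for all $C,C'\in\mathcal C$. It is *$\varepsilon^+$-feasible* if any two coverages differ by at most $\varepsilon$. An *$(\alpha,\beta)$-approximation algorithm* returns, in polynomial time, a $\beta$-feasible solution whose spread is at least $\alpha$ times the optimum under exact parity. An *$(\alpha,\varepsilon)^+$-approximation algorithm* is defined likewise.

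Outputs are explicit mixtures of product distributions, which include explicit lists of sets. Algorithms that use sampling may fail with probability $2^{-n}$. Our hardness results extend to such algorithms if P ≠ NP is replaced by RP ≠ NP.

## 3 Influence Maximization under Demographic Parity

**The Problems.** Fix an integer budget $1\le k\le n$. Let $\mathcal P$ be the set of distributions over seed sets of expected size at most $k$, and let $\mathcal I=\{x\in[0,1]^V:x(V)\le k\}$. The two randomized problems of [BDG23] are
$$\operatorname{opt}_{\mathcal P}=\max_{p\in\mathcal P}\{\sigma(p):\exists\gamma\ \forall C\in\mathcal C,\ \sigma_C(p)=\gamma\},\tag{pIM}$$
$$\operatorname{opt}_{\mathcal I}=\max_{x\in\mathcal I}\{\sigma(x):\exists\gamma\ \forall C\in\mathcal C,\ \sigma_C(x)=\gamma\}.\tag{iIM}$$
Clearly $\operatorname{opt}_{\mathcal I}\le\operatorname{opt}_{\mathcal P}$.

**The Level of a Solution.** We call the common coverage of a feasible solution its *level*. An algorithm works *at level $\gamma$* if its guarantee holds on all instances that have an optimal solution of level at least $\gamma$. If the communities partition $V$, this means that the optimum is at least $\gamma n$.

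**Lemma 3.1.** *We have $\operatorname{opt}_{\mathcal P}\ge k$. For every $\delta\in(0,1)$, pIM has a feasible solution of level at least $\delta/n$ and spread at least $(1-\delta)\operatorname{opt}_{\mathcal P}$.*

*Proof.* Select $V$ with probability $k/n$, and $\emptyset$ otherwise. This is feasible, with level $k/n$ and spread $k$. Mix it, with weight $\delta$, into an optimal solution. ∎

The first distribution in this proof is a $(1/n,1)$-approximation for pIM.

**Linearized Parity.** The algorithm of [BDG23] imposes parity on a linear surrogate of the coverages. Lemma 5.2 of that paper compares the resulting optimum with an optimal solution of iIM. The latter need not satisfy the surrogate constraints, so the comparison is not justified.

The stated linear program fails on three nodes. Take edges $(u_1,v)$ and $(u_2,v)$ of IC probability 1, singleton communities, and $k=2$. The program requires $x_{u_1}=x_{u_2}=x_{u_1}+x_{u_2}+x_v$, so it returns $x=0$. Yet the set $\{u_1,u_2\}$ is feasible and reaches every node. The next section shows that no other algorithm can repair this.

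## 4 Hardness Results

For $t\ge0$ let
$$\psi(t)=1-e^{-1/t},\qquad \phi(t)=t\,\psi(t),$$
with $\psi(0)=1$. Since $\phi'(t)=1-(1+1/t)e^{-1/t}\in[0,1]$, the function $\phi$ is increasing and 1-Lipschitz. Define the closed region
$$\mathcal R_\gamma=\{(\alpha,\beta):\ \alpha\le\phi(t)\text{ and }\beta\le\gamma\psi(t)\text{ for some }t\in[0,1]\}.$$

**Theorem 4.1.** *Fix a rational $\gamma\in(0,1)$, constants $\alpha,\beta\in(0,1]$, and $\xi>0$. Unless P = NP, none of the following algorithms exists at level $\gamma$ in the IC model:*

1. *for iIM, an $(\alpha,\beta)$-approximation with $\alpha>1-1/e$, or an $(n^{-1+\xi},\beta)$-approximation with $\beta>\gamma(1-1/e)$;*
2. *for pIM, an $(\alpha,\beta)$-approximation with $(\alpha,\beta)\notin\mathcal R_\gamma$, or an $(n^{-1+\xi},\beta)$-approximation with $\beta>\gamma$.*

**Theorem 4.2.** *Fix $\varepsilon\in[0,1)$. Unless P = NP, in the IC model there is no $(\alpha,\varepsilon)^+$-approximation for iIM with constant $\alpha>0$, and none for pIM with constant $\alpha>\phi(\varepsilon)$.*

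Both theorems hold when two communities partition $V$ and all edge probabilities are 1. In that case there is only one live-edge graph, so they also apply to the sampled problem in [BDG23, Theorem 5.1]. Taking $\gamma<\beta$ rules out every constant pair for algorithms without a promise on the level. The proofs compare the algorithm only with a single fair seed set, so they also imply Theorems 4.1 and 4.2 of [BDG23].

### 4.1 The Reduction

We use two known gap problems. In each, it is NP-hard to distinguish the two cases.

**Label Cover** [ALM+98, Raz98]. For every $s>0$ this holds with a constant alphabet size $q$. The input is a bipartite graph with edge set $F$, and a set $\pi_e\subseteq[q]^2$ of admissible label pairs for each edge. Either some labeling of the vertices satisfies all edges, or every labeling satisfies at most an $s$-fraction.

**Max-Coverage** [Fei98, FLT04]. Fix any $\delta>0$. The input is a collection $\mathcal D$ of subsets of $U$ and an integer $\kappa$. Either $\kappa$ of the sets cover $U$, or, for every $j$, any $j$ sets cover at most a $(1-e^{-j/\kappa}+\delta)$-fraction of $U$.

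In [FLT04] the bound reads $1-(1-1/\kappa)^j+\delta$ for $j\le c_0\kappa$, with $c_0$ an arbitrary constant. Our form follows. It is trivial for $j\ge\kappa\ln(1/\delta)$, the two expressions differ by $O(1/\kappa)$, and instances with bounded $\kappa$ can be decided by enumeration.

**Lemma 4.3.** *Fix a rational $\gamma\in(0,1)$, $\delta\in(0,1/4]$, and an integer $c\ge1$. Consider IC instances with edge probabilities 1, a partition $\mathcal C=\{C_1,C_2\}$ of $V$, $k\ge2$, and $n\ge k^c$. It is NP-hard to distinguish the following cases.*

***Yes.** Some set $S$ with $|S|\le k$ has $\sigma_{C_1}(S)=\sigma_{C_2}(S)=\gamma$.*

***No.** For every $p\in\mathcal P$ there is $f\in[0,1]$ such that, with $\rho=\sigma_{C_1}(p)$:*

- *(a) both $\sigma_{C_2}(p)$ and $\sigma(p)/n$ are at most $\gamma f+2k/n$;*
- *(b) $f\le\phi(\rho)+6\delta\rho$;*
- *(c) if $p$ is a product distribution, then $\rho\ge1-2\delta$ or $f\le16\delta\rho$.*

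*Proof.* Put $Z=\ln(1/\delta)/\gamma$, $K=8Z/(\delta\gamma)$ and $s=\delta\gamma/(4K^2)$. From one 3-SAT formula, produce an instance of each gap problem. By adding unused labels, make $d=\gamma q$ an integer.

*Construction.* Let $\Omega$ be the set of triples $(e,u,a)$ where $e\in F$, $u$ is an endpoint of $e$, and $a\in[q]$. The community $C_1$ consists of one *red node* for each tuple in $\Omega^d$. Note that $\gamma|C_1|$ is an integer.

Let $M$ be the least multiple of the numerator of $\gamma$ with $M\ge2|C_1|/\delta^2$. The elements of $\mathcal B=F\times F\times[M]$ are called *blocks*. Set
$$k_0=\kappa|\mathcal B|,\qquad k=k_0+|C_1|\le(1+\delta)k_0.$$

The block $(e,e',i)$ contains a *set node* for each triple $(o,o',D)\in\pi_e\times\pi_{e'}\times\mathcal D$. This node *uses* the vertex–label pairs given by $o$ on $e$ and by $o'$ on $e'$. The block also contains $N$ *blue nodes* for each element of $U$. Here $N=\lceil(k^c+n_0)/(1-\gamma)\rceil$, where $n_0$ is the total number of set nodes.

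A set node $(o,o',D)$ has edges to the blue nodes of its block that represent elements of $D$. It also has an edge to every red node that has a coordinate $(\cdot,u,a)$ such that it uses $(u,a)$. There are no other edges.

Let $B=N|U||\mathcal B|$ be the number of blue nodes. The community $C_2$ consists of the set nodes, the blue nodes, and enough isolated nodes to make $|C_2|=(k_0+B)/\gamma$. This number is an integer by the choice of $M$, and it is at least $B+n_0$ by the choice of $N$. The instance has polynomial size because $d$ and $c$ are constants, and $n\ge k^c$.

For a seed set $S$, let $f(S)$ and $g(S)$ be the fractions of blue and of red nodes that are reached from the set nodes in $S$. Let $A(u)$ be the list of labels of $u$ used by these set nodes. Let $z$ be the average of $|A(u)|$ over a random endpoint $u$ of a random edge. The used triples form a $(z/q)$-fraction of $\Omega$, so $g(S)=1-(1-z/q)^d$. Hence
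$$1-e^{-\gamma z}\le g(S)\le\gamma z.\tag{1}$$

*The Yes case.* Fix a satisfying labeling and a cover by $\kappa$ sets. In each block, seed the $\kappa$ set nodes that correspond to them. This reaches exactly $k_0+B=\gamma|C_2|$ nodes of $C_2$. Since $z=1$, it reaches at most $\gamma|C_1|$ red nodes. Seed further red nodes until exactly $\gamma|C_1|$ are reached. At most $k$ seeds are used.

*The No case: single sets.* Apply the Max-Coverage bound in each block and average. Jensen's inequality gives
$$f(S)\le1-e^{-|S|/k_0}+\delta.\tag{2}$$
Call $S$ *heavy* if $g(S)\ge1-\delta$, and *light* otherwise. We claim that
$$f(S)\le\delta\,g(S)\quad\text{for every light }S.\tag{3}$$

Call an edge *served* if the lists of its endpoints contain an admissible pair, and let $b$ be the fraction of served edges. A block $(e,e',i)$ contains a set node of $S$ only if $e$ and $e'$ are both served. Therefore $f(S)\le b^2$. Also $b\le\min(1,z)$, so (1) gives $g(S)\ge1-e^{-\gamma b}\ge\gamma b/2$.

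If $S$ is light, then $z<Z$ by (1). At most a $(2Z/K)$-fraction of the edges then have an endpoint whose list is longer than $K$. Label each vertex uniformly at random from its list, or arbitrarily if the list is empty. Each remaining served edge is satisfied with probability at least $1/K^2$. Thus
$$b\le sK^2+2Z/K=\delta\gamma/2,$$
and $f(S)\le b^2\le\delta\gamma b/2\le\delta g(S)$. This proves (3).

*The No case: distributions.* Let $S\sim p$ and $f=\mathbb E f(S)$. Note that $\mathbb E g(S)\le\rho$.

Every reached node of $C_2$ is a seed or a blue node reached from a set node. So $|C_2|\sigma_{C_2}(p)\le Bf+k$. Together with $B\le\gamma|C_2|$ and $|C_1|\le\min(k,|C_2|)$, this gives (a).

Let $t$ be the probability that $S$ is heavy. Then $t\le\rho/(1-\delta)\le(1+2\delta)\rho$. By (3), light sets contribute at most $\delta\rho$ to $f$. If $t>0$, a heavy set has conditional expected size at most $k/t$. By (2) and Jensen's inequality, heavy sets contribute at most
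$$t\big(1-e^{-(1+\delta)/t}\big)+\delta t\le\phi(t)+2\delta t\le\phi(\rho)+2\delta\rho+3\delta\rho.$$
This proves (b).

Now let $p$ be a product distribution. Then $f(S)$ is an average of $|\mathcal B|\ge2/\delta^2$ independent variables in $[0,1]$, one for each block. Its variance is therefore at most $\delta^2f/2$.

Suppose that $f>2\delta$. By Chebyshev's inequality,
$$\Pr[f(S)\le\delta]\le\frac{\delta^2f/2}{(f/2)^2}\le\delta.$$
By (3), every set with $f(S)>\delta$ is heavy. Hence $\rho\ge(1-\delta)^2\ge1-2\delta$.

Suppose instead that $f\le2\delta$. Then $\mathbb E f(S)^2\le3\delta f$. If $f(S)\le6\delta$, then $f(S)\le8\delta g(S)$: for light sets this follows from (3), and for heavy sets from $g(S)\ge3/4$. If $f(S)>6\delta$, then $f(S)\le f(S)^2/(6\delta)$. Taking expectations gives $f\le8\delta\rho+f/2$, which proves (c). ∎

### 4.2 Hardness of pIM and iIM

In a Yes instance, both problems have optimum at least $\gamma n$, so their optimal solutions have level at least $\gamma$. The coverages of an output can be computed exactly, because all edge probabilities are 1. It therefore suffices to show that a No instance has no solution with spread at least $\alpha\gamma n$ and the required fairness.

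Suppose that $p$ is such a solution. Choose $c$ so large that $2k/n\le\delta\alpha\gamma/2$. This is possible both for constant $\alpha$ and for $\alpha=n^{-1+\xi}$. By (a) we have $f\ge\alpha/2$, and hence $2k/n\le\delta\gamma f$. Applying (a) again,
$$\alpha\le(1+\delta)f,\qquad\sigma_{C_2}(p)\le(1+\delta)\gamma f.\tag{4}$$
Since $f>0$, property (b) gives $\rho>0$.

*Proof of Theorem 4.1.* By $\beta$-feasibility, $\beta\le\sigma_{C_2}(p)/\rho$. So (4) and (b) give
$$\alpha\le\phi(\rho)+O(\delta),\qquad\beta\le\gamma\psi(\rho)+O(\delta),$$
with absolute constants. As $\mathcal R_\gamma$ is closed, this is a contradiction for small $\delta$ whenever the constant pair $(\alpha,\beta)$ lies outside it. This includes all pairs with $\alpha>\phi(1)=1-1/e$. The second inequality alone is a contradiction whenever $\beta>\gamma$.

For iIM, property (c) gives $\beta\le\gamma\psi(1-2\delta)+O(\delta)$ or $\beta\le32\delta$. For small $\delta$, both contradict $\beta>\gamma(1-1/e)$. ∎

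*Proof of Theorem 4.2.* Take $\gamma=\delta$ small and rational. By (4) and $\varepsilon^+$-feasibility, $\rho\le\varepsilon+2\delta$. Then (b) gives $\alpha\le\phi(\varepsilon)+O(\delta)$. For iIM, choose $\delta<(1-\varepsilon)/4$. Then $\rho<1-2\delta$, so (c) gives $\alpha=O(\delta)$. ∎

## 5 Algorithms for iIM and pIM

### 5.1 Approximation via Sampling

Given $\eta>0$, sample $O(n/\eta^2)$ live-edge graphs, and let $\tilde\sigma_v$ be the empirical version of $\sigma_v$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have $|\tilde\sigma_v(S)-\sigma_v(S)|\le\eta$ for all $v$ and $S$. We condition on this event. The same bound then holds for all distributions.

As in [BDGG22], let $\lambda_v(x)$ be the sample average of $\min\{1,x(R_v)\}$, and let $\lambda=\sum_v\lambda_v$. These functions are concave. With one auxiliary variable per node and sample, a linear program can maximize them and bound them from below.

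If a distribution $p$ has marginals $x$, the union bound gives
$$\lambda_v(x)\ge\sigma_v(p)-\eta.\tag{5}$$
For $t\in(0,1]$ let $x^t_i=\min\{1,x_i/t\}$. The product distribution $x^t$ meets a set $R$ with probability at least $1-e^{-x(R)/t}\ge\psi(t)\min\{1,x(R)\}$. Hence
$$\sigma_v(x^t)\ge\psi(t)\lambda_v(x)-\eta.\tag{6}$$

### 5.2 Optimal Algorithms for the Triggering Model

**Theorem 5.1.** *Fix rational $\gamma,t\in(0,1]$ and $\delta>0$. In the Triggering model there are:*

1. *a $(1-1/e-\delta,\ \gamma(1-1/e)-\delta)$-approximation for iIM at level $\gamma$;*
2. *a $(\phi(t)-\delta,\ \gamma\psi(t)-\delta)$-approximation for pIM at level $\gamma$;*
3. *a $(\phi(t)-\delta,\ t)^+$-approximation for pIM on all instances.*

*Proof.* Let $\eta=\delta\gamma/(2n)$. Maximize $\lambda(x)$ over $x\in\mathcal I$, subject to $\lambda_C(x)\ge\gamma-\eta$ for all $C\in\mathcal C$. By (5), the marginals of an optimal solution of level at least $\gamma$ are feasible. So $\lambda(x)\ge\operatorname{opt}-n\eta$.

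Let $p$ draw from $x^t$ with probability $t$, and select $\emptyset$ otherwise. Its expected size is at most $k$. By (6),
$$t\big(\gamma\psi(t)-2\eta\big)\le\sigma_C(p)\le t,\qquad\sigma(p)\ge\phi(t)\operatorname{opt}-2n\eta.$$
Since $\operatorname{opt}\ge\gamma$, this proves the second claim. For $t=1$ the output is a product distribution, which proves the first.

For the third claim, drop the community constraints and take $\eta=\delta/(2n)$. All coverages lie in $[0,t]$, and $\operatorname{opt}_{\mathcal P}\ge1$ by Lemma 3.1. ∎

By Theorems 4.1 and 4.2, these guarantees are optimal up to $\delta$ for $\gamma<1$.

### 5.3 Approximation Algorithm for the LT Model

**Theorem 5.2.** *Fix rational numbers $a\in(0,1)$ and $r>1$ with $r-\ln r\ge2-a$, and fix $\delta>0$. In the LT model, both iIM and pIM have a*
$$\Big(\big(1-\tfrac1e\big)\frac ar-\delta,\ \ \big(1-\tfrac1e\big)\frac{1-a}{r}-\delta\Big)\text{-approximation}.$$
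*The output lies in $\mathcal I$, and its spread is compared with $\operatorname{opt}_{\mathcal P}$.*

The choice $a=1/2$, $r=2.36$ gives a $(1/8,1/8)$-approximation. For $\varepsilon\in(0,1]$, the choice $a=1-\varepsilon^2/6$, $r=1+\varepsilon$ gives a $(1-1/e-\varepsilon,\ \varepsilon^2/20)$-approximation.

To bound coverage from above, we use the expected number of seeds that reach $v$:
$$\ell_v(x)=\mathbb E[x(R_v)]=\sum_{i\in V}x_i\,\sigma_v(\{i\})\ \ge\ \sigma_v(x).$$
This function is linear, but it can far exceed $\sigma_v(x)$. We show that every seed set can be thinned until the two are comparable.

The set $R_v$ is traced by a *reverse walk* $u_0=v,u_1,\dots,u_T$, in which $u_{t+1}$ is the in-neighbor picked by $u_t$. The walk ends when $u_T$ picks an already visited node $u_J$, or picks no node. In the latter case we set $J=T$. Since nodes pick independently, the walk has the following *restart property*:

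> Given that the walk has just arrived at $u$, its remainder is distributed as a fresh walk from $u$, cut off before it first enters a previously visited node.

Because of this cut-off, arriving at a well-covered node does not imply being well covered. The next lemma shows that it does so on average.

**Lemma 5.3 (maximal inequality).** *Let $a$ and $r$ be as in Theorem 5.2. Let $x\in[0,1]^V$ and $A=\{u:\sigma_u(x)\ge a\}$. Then $\sigma_v(x)\ge\frac ar\,\sigma_v(A)$ for every node $v$.*

*Proof.* Write $h(u)=\sigma_u(x)$, $Q=\sigma_v(x)$ and $P=\sigma_v(A)$. Draw seeds according to $x$, independently of the walk from $v$. Let $\mathcal M$ be the event that this walk contains no seed, so that $\Pr[\mathcal M]=1-Q$.

For every possible initial segment $u_0,\dots,u_t$, we claim that
$$1-h(u_t)\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal M}\big(\mathbf 1_{J\ge t}+(1-h(u_J))\mathbf 1_{J<t}\big)\ \Big|\ u_0,\dots,u_t\Big].\tag{7}$$
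The left side is the probability that a fresh walk from $u_t$ meets no seed. Couple this walk with the continuation $u_t,\dots,u_T$ by using the same picks and seeds on those nodes, and independent ones elsewhere. On $\mathcal M$, none of $u_t,\dots,u_T$ is a seed. If $J\ge t$, the fresh walk also ends at $u_T$. If $J<t$, it moves on to $u_J$. By the restart property, it then avoids all seeds with probability at least $1-h(u_J)$. This proves (7).

Let $Y=\max_{j\le J}h(u_j)$. For $b\in(0,1)$, let $\mathcal E_b$ be the event that some node of the walk has $h\ge b$, and let $\tau$ be the index of the first such node. The event $Y\ge b$ implies $\mathcal E_b$, and on $\mathcal E_b$ it is equivalent to $J\ge\tau$. Sum (7) over the initial segments that end at time $\tau$, weighted by their probabilities, and use $h(u_J)\le Y$. This gives
$$(1-b)\Pr[\mathcal E_b]\ge\Pr[\mathcal M,\,Y\ge b]+\mathbb E\big[(1-Y)\mathbf 1_{\mathcal M,\,\mathcal E_b,\,Y<b}\big].$$
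On the other hand,
$$\Pr[\mathcal E_b]\le Q+\Pr[\mathcal M,\,Y\ge b]+\Pr[\mathcal M,\,\mathcal E_b,\,Y<b].$$
Combining the two inequalities,
$$(1-b)Q\ \ge\ b\Pr[\mathcal M,\,Y\ge b]+\mathbb E\big[(b-Y)^+\mathbf 1_{\mathcal M,\,\mathcal E_b}\big].\tag{8}$$

We use (8) twice. Its first term gives $\Pr[\mathcal M,\,Y\ge b]\le Q/b-Q$. Since $\Pr[\mathcal M,\mathcal E_a]\ge P-Q$, it follows that
$$\Pr[\mathcal M,\,\mathcal E_a,\,Y<b]\ge P-Q/b\qquad\text{for all }b\in(0,1).$$
The second term of (8), taken at $b=a$, now gives
$$(1-a)Q\ge\int_0^a\Pr[\mathcal M,\,\mathcal E_a,\,Y<b]\,db\ge\int_0^a(P-Q/b)^+\,db.$$

If $Q=0$, this forces $P=0$. Otherwise put $y=aP/Q$. If $y\le1$ we are done. If $y>1$, the last integral equals $Q(y-1-\ln y)$. Hence $y-\ln y\le2-a\le r-\ln r$, and so $y\le r$. ∎

**Lemma 5.4 (thinning).** *For every $S\subseteq V$ there is $x\in[0,1]^V$, supported on $S$, such that for all $v$,*
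$$\frac ar\,\sigma_v(S)\le\sigma_v(x)\le\ell_v(x)\le\frac a{1-a}\,\sigma_v(S).$$

*Proof.* We may assume that $S\ne\emptyset$. Consider the continuous map of $[0,1]^S$ to itself that replaces each $x_i$ by $x_i+a-\sigma_i(x)$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point $x$.

No coordinate of $x$ equals 1, since then $\sigma_i(x)=1>a$ and the map would decrease it. Therefore $\sigma_i(x)\ge a$ for all $i\in S$, with equality whenever $x_i>0$. Lemma 5.3 gives the lower bound.

Let $\Lambda=\max\{\ell_i(x):x_i>0\}$. A walk from a node $i$ with $x_i>0$ meets a seed with probability exactly $a$. Its first seed $j$ has $x_j>0$. By the restart property, the expected number of later seeds is at most $\ell_j(x)\le\Lambda$. Thus $\Lambda\le a(1+\Lambda)$, that is, $\Lambda\le a/(1-a)$.

Finally, a walk from any node $v$ enters the support of $x$ with probability at most $\sigma_v(S)$. From its first such node onward, it meets at most $\Lambda$ seeds in expectation. This proves the upper bound. ∎

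The fixed point is needed only in the analysis. The algorithm solves a single linear program.

*Proof of Theorem 5.2.* Let $\delta$ be small and rational, and let $\eta=a\delta^2/n^2$. Put $\tilde\ell_v(x)=\sum_ix_i\tilde\sigma_v(\{i\})$, which is within $n\eta$ of $\ell_v(x)$. We maximize $\lambda(x)$ over $x\in\mathcal I$ and $\gamma\in[\delta/n,1]$, subject to
$$\lambda_C(x)\ge\frac ar\,\gamma-\eta,\qquad\tilde\ell_C(x)\le\frac a{1-a}\,\gamma+n\eta\qquad\text{for all }C\in\mathcal C.$$

Let $p$ be the solution from Lemma 3.1. Draw $S\sim p$, and then draw seeds according to the thinning of $S$ from Lemma 5.4. Let $\bar x$ be the marginals of the resulting distribution. Then $\bar x\in\mathcal I$. By (5), Lemma 5.4 and the linearity of $\ell_v$,
$$\lambda_v(\bar x)\ge\frac ar\,\sigma_v(p)-\eta,\qquad\tilde\ell_v(\bar x)\le\frac a{1-a}\,\sigma_v(p)+n\eta.$$
So $\bar x$, together with the level of $p$, is feasible for the program. Its value is at least $\frac ar(1-\delta)\operatorname{opt}_{\mathcal P}-n\eta$.

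Let $(x,\gamma)$ be optimal, and note that $n\eta\le a\delta\gamma$. By (6) with $t=1$, and by $\sigma_C\le\ell_C$, every community satisfies
$$a\gamma\Big(\frac{1-1/e}{r}-2\delta\Big)\le\sigma_C(x)\le a\gamma\Big(\frac1{1-a}+2\delta\Big).$$
Moreover,
$$\sigma(x)\ge\big(1-\tfrac1e\big)\frac ar(1-\delta)\operatorname{opt}_{\mathcal P}-2n\eta.$$
Since $\operatorname{opt}_{\mathcal P}\ge1$, both claimed factors hold up to $O(\delta)$. Rescaling $\delta$ completes the proof. ∎

### 5.4 Acyclic LT Networks

**Theorem 5.5.** *In the LT model on acyclic graphs, there are deterministic polynomial-time algorithms that compute:*

1. *an $x\in\mathcal I$ with exact parity and $\sigma(x)\ge\frac12\operatorname{opt}_{\mathcal P}$;*
2. *for any fixed $\delta>0$, a $(1-1/e-\delta)$-feasible $x\in\mathcal I$ with $\sigma(x)\ge(1-1/e-\delta)\operatorname{opt}_{\mathcal P}$.*

*Proof.* For a vector $s$ write $W_v(s)=\sum_uw_{uv}s_u$. On an acyclic graph the walk is never cut off. So, as in [CYZ10], the coverages of a product distribution are determined in topological order by
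$$\sigma_v(x)=x_v+(1-x_v)\sum_uw_{uv}\sigma_u(x).\tag{9}$$

Let $\mathcal K$ be the polytope of triples $(y,s,\gamma)$ with $y\in\mathcal I$, $s\in[0,1]^V$, and
$$W_v(s)\le s_v\le W_v(s)+y_v\quad\text{for all }v,\qquad s_C=\gamma\quad\text{for all }C\in\mathcal C.$$
By (9), the inequalities for $v$ hold for the indicator vector and the coverages of any single seed set. By averaging, the marginals, coverages and level of any feasible solution of pIM form a point of $\mathcal K$.

*Part 1.* Maximize $\sum_vs_v$ over $\mathcal K$. The value is at least $\operatorname{opt}_{\mathcal P}$. Set
$$x_v=\frac{s_v-W_v(s)}{2-W_v(s)}\in[0,y_v].$$
Then $x\in\mathcal I$. If $\sigma_u(x)=s_u/2$ for all in-neighbors $u$ of $v$, then (9) gives
$$\sigma_v(x)=\tfrac12W_v(s)+x_v\big(1-\tfrac12W_v(s)\big)=\tfrac12s_v.$$
By induction this holds at every node. Every community therefore has coverage exactly $\gamma/2$, and the spread is $\frac12\sum_vs_v$.

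*Part 2.* Define, in topological order,
$$\Phi_v(y,s)=\min\big\{1-e^{-s_v},\ \ 1-e^{-y_v}\big(1-W_v(\Phi)\big)\big\}.$$
For $D\subseteq V$, stop the walk from $v$ at its first node in $D$. Let $\Theta_D$ be the sum of $y$ over the nodes before that node, plus the value of $s$ at that node. If the walk avoids $D$, let $\Theta_D=y(R_v)$.

The quantity $\mathbb E[1-e^{-\Theta_D}]$ obeys the same recursion as $\Phi_v$, except that it takes the first term on $D$ and the second term elsewhere. By induction,
$$\Phi_v=\min_{D\subseteq V}\mathbb E\big[1-e^{-\Theta_D}\big],$$
where the minimum is attained by the set of nodes at which the first term is the smaller one. Since $\Theta_D$ is linear in $(y,s)$, the function $\Phi_v$ is concave. It is also 1-Lipschitz in the $\ell_1$-norm.

Suppose that $(y,s)$ are the marginals and coverages of a distribution. Given the stopped walk, the full walk meets a seed with probability at most $\min\{1,\Theta_D\}$. As $1-e^{-\Theta_D}\ge(1-1/e)\min\{1,\Theta_D\}$, we get $\Phi_v\ge(1-1/e)s_v$.

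Let $\delta\le1/2$ be rational. Over the points of $\mathcal K$ with $\gamma\ge\delta/n$, maximize the concave function
$$\sum_vs_v-\frac{n^2}{\delta^2}\sum_v\big((1-1/e)s_v-\Phi_v(y,s)\big)^+$$
to additive error $\delta$. The ellipsoid method does this in polynomial time [GLS88], because the function has a polynomial Lipschitz constant and can be evaluated efficiently to any precision.

By Lemma 3.1 and the previous bound on $\Phi_v$, the value found is at least $(1-2\delta)\operatorname{opt}_{\mathcal P}\ge0$. Since $\sum_vs_v\le n$, we conclude that
$$\sum_vs_v\ge(1-2\delta)\operatorname{opt}_{\mathcal P},\qquad(1-1/e)s_v-\delta^2/n\le\Phi_v\le s_v.\tag{10}$$

It remains to realize $\Phi$ as a vector of coverages. By Jensen's inequality,
$$W_v(\Phi)\le\sum_uw_{uv}(1-e^{-s_u})\le1-e^{-W_v(s)}\le1-e^{-s_v}.$$
The second term in the definition of $\Phi_v$ is also at least $W_v(\Phi)$. Hence
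$$x_v=\frac{\Phi_v-W_v(\Phi)}{1-W_v(\Phi)}$$
satisfies $0\le x_v\le1-e^{-y_v}\le y_v$. So $x\in\mathcal I$, and (9) gives $\sigma_v(x)=\Phi_v$ for all $v$.

By (10) and $\delta^2/n\le\delta\gamma$, all community coverages lie in $[(1-1/e-\delta)\gamma,\ \gamma]$. The spread is at least $(1-1/e-O(\delta))\operatorname{opt}_{\mathcal P}$. The denominators above are at least $1/e$, so we can round each $x_v$ down to a nonnegative rational within $\delta^2/n^2$. This changes each coverage by at most $\delta^2/n$. Rescaling $\delta$ completes the proof. ∎

Part 1 shows that $\operatorname{opt}_{\mathcal P}\le2\operatorname{opt}_{\mathcal I}$ on acyclic LT networks. In the IC model no such bound holds [BDG23, Lemma 3.3]. The factor 2 is tight.

**Lemma 5.6.** *There are acyclic LT instances on which $\operatorname{opt}_{\mathcal I}/\operatorname{opt}_{\mathcal P}$ tends to $1/2$.*

*Proof.* Take a center with edges of weight $1-1/M$ to $M^2$ leaves. Use singleton communities and $k=M+1$. Seed the center with probability $M/(M+1)$, and all leaves otherwise. This distribution has expected size $M$ and level $M/(M+1)$.

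By (9), an independent solution of level $\gamma$ seeds each leaf with probability $\gamma/(M-(M-1)\gamma)$. The budget then forces $\gamma\le(M+1)/(2M-1/M)$. Let $M\to\infty$, and use Theorem 5.5 for the lower bound. ∎

## 6 Conclusion

Randomized seeding does not make demographic parity approximable in the IC model. The fairness factor stated in [BDG23] must be multiplied by the level of the optimum, and the resulting guarantee is optimal. We also determined the optimal multiplicative and additive trade-offs for correlated seeding.

In the LT model, constant factors are achievable on every network, and exact parity is achievable on acyclic ones. We have not determined the optimal trade-off for this model. In particular, it remains open whether a constant fraction of the optimal spread can be obtained with exact parity when the network has cycles.

## References

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45(3), 1998.

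[BDG23] R. Becker, G. D'Angelo, S. Ghobadi. On the cost of demographic parity in influence maximization. *AAAI*, 2023. Statement numbers refer to arXiv:2302.13110.

[BDGG22] R. Becker, G. D'Angelo, S. Ghobadi, H. Gilbert. Fairness in influence maximization through randomization. *J. Artif. Intell. Res.* 73, 2022.

[CDKM00] R. Carr, S. Doddi, G. Konjevod, M. Marathe. On the red-blue set cover problem. *SODA*, 2000.

[CYZ10] W. Chen, Y. Yuan, L. Zhang. Scalable influence maximization in social networks under the linear threshold model. *ICDM*, 2010.

[DHM+14] E. Demaine, M. Hajiaghayi, H. Mahini, D. Malec, S. Raghavan, A. Sawant, M. Zadimoghaddam. How to influence people with partial incentives. *WWW*, 2014.

[DS04] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.* 89(5), 2004.

[FBB+19] B. Fish, A. Bashardoust, d. boyd, S. Friedler, C. Scheidegger, S. Venkatasubramanian. Gaps in information access in social networks? *WWW*, 2019.

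[FBG20] G. Farnadi, B. Babaki, M. Gendreau. A unifying framework for fairness-aware influence maximization. *WWW Companion*, 2020.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.

[FLT04] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica* 40(4), 2004.

[FSR+26] Q. Fang, J. Shi, X. Rui, J. Zhang, Z. Wang. Scalable fair influence blocking maximization via approximately monotonic submodular optimization. arXiv:2601.22584, 2026.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[KKT15] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing* 11, 2015.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.

[STY20] G. Schoenebeck, B. Tao, F.-Y. Yu. Limitations of greed: Influence maximization in undirected networks re-visited. arXiv:2002.11679, 2020.

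[TWR+19] A. Tsang, B. Wilder, E. Rice, M. Tambe, Y. Zick. Group-fairness in influence maximization. *IJCAI*, 2019.

[TY23] S. Tang, J. Yuan. Beyond submodularity: A unified framework of randomized set selection with group fairness constraints. arXiv:2304.06596, 2023.
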